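# Sharp Conditions for Strong Convergence of the Modified Dai-Liao and Li-Tang-Wei Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiao, and Wei proved that $\liminf\|g_k\|=0$ for two three-term conjugate gradient methods, MDL and MLTW. They assumed a bounded level set, an $L$-Lipschitz gradient, and steps $s_k$ that satisfy the Wolfe curvature condition and reduce $f$ by at least $\delta\|s_k\|^2$. We show that MLTW with such steps has $\|g_k\|\to0$ for every continuously differentiable function with a bounded level set. More generally, let the required reduction be $\psi(\|s_k\|)$, where $\psi(h)/h$ is positive and nondecreasing. Let $f$ be bounded below, and let its gradient have a concave modulus of continuity $\omega$, up to a constant factor. Then MLTW has $\|g_k\|\to0$ if $\log\psi/\log\omega$ is integrable at zero. In dimension $n\ge3$, this condition is also necessary for such a guarantee. For MDL, under the original assumptions and for $n\ge3$, $\|g_k\|\to0$ is guaranteed if and only if $L\le4\delta$.

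## 1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ be continuously differentiable, with gradient $g$. Conjugate gradient methods for the problem

$$\min\{f(x)\mid x\in\mathbf R^n\}\tag{1.1}$$

generate points

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0.\tag{1.2}$$

Write $f_k=f(x_k)$, $g_k=g(x_k)$, and $y_k=g_{k+1}-g_k$. The Hestenes-Stiefel (HS) and Polak-Ribière-Polyak (PRP) methods take $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, with

$$\beta_{k+1}^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_{k+1}^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2};\tag{1.3}$$

see the survey [1]. Both can fail on nonconvex functions [2–4]. One remedy is to truncate $\beta_k$, as Gilbert and Nocedal did [5]. Dai and Liao [6] and Li, Tang, and Wei [7] combined truncation with secant conditions, the latter using the modified secant condition of [8]. Zhang, Zhou, and Li [9, 10] introduced a third term that guarantees descent.

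Zhang, Xiao, and Wei [11] added this third term to the untruncated formulas of [6, 7] and obtained the methods MDL and MLTW. Their line search requires

$$f_{k+1}\le f_k-\psi(\|s_k\|),\tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.5}$$

with $\psi(h)=\delta h^2$. For a bounded level set and an $L$-Lipschitz gradient, they proved $\liminf\|g_k\|=0$ [11, Theorems 3.4 and 4.5]. Related three-term methods were later analyzed in [12–14].

A conclusion of this type leaves room for nonstationary accumulation points. These are excluded by *strong convergence*, that is, $\|g_k\|\to0$. Grippo and Lucidi [15] proved strong convergence of PRP for Lipschitz gradients, using an upper bound on the steplength. Li, Ni, and Zhang [16] dispensed with Lipschitz continuity by capping $\beta_k$, so that the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. Complexity bounds of order $\varepsilon^{-2}$ have been obtained for Lipschitz gradients by means of restart tests [17, 18]. MDL and MLTW contain none of these devices.

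In this paper we give sharp conditions for their strong convergence. As in [11], the first two statements concern sequences whose steps satisfy (1.4)-(1.5).

1. Suppose that $\psi(h)/h$ is positive and nondecreasing, that $f$ is bounded below, and that $g$ has modulus of continuity $L\omega$ on the level set for some $L$, with $\omega$ concave. Then MLTW is strongly convergent if
$$\int_0\frac{\log\psi(r)}{\log\omega(r)}\,dr<\infty,\tag{1.6}$$
where the integral is taken over a small interval $(0,r_0)$. Whenever (1.6) fails and $n\ge3$, there is a counterexample. For the line search of [11], (1.6) always holds, and every accumulation point is stationary for every $f\in C^1$.

2. Under the assumptions of [11], MDL is strongly convergent if $L\le4\delta$. For every $L>4\delta$ and $n\ge3$, there is a counterexample.

3. The line search of [11] need not have a solution. We add a fallback step that makes MLTW with $\psi(h)=\delta h^2$ well defined for every $f\in C^1$ and preserves its convergence. With or without this step, only $O(\varepsilon^{-2})$ iterates have $\|g_k\|\ge\varepsilon$ when $f$ is bounded below and $g$ is Lipschitz.

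Section 2 recalls the methods and derives the estimates common to both. Sections 3 and 4 treat MDL and MLTW, respectively. Section 5 contains the counterexamples.

## 2. Three-Term Conjugate Gradient Methods with Secant Condition

Throughout, $\sigma\in(0,1)$, $\delta>0$, and $\mathcal F=\{x\mid f(x)\le f(x_0)\}$. We take $\psi(h)=h\chi(h)$, where $\chi:(0,\infty)\to(0,\infty)$ is nondecreasing. Thus $\psi$ is a forcing function in the sense of [19].

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(r)\ge r$ for $r\le1$, and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$.

Each result will specify which of the following assumptions it uses. The first two are those of [11].

*Assumption 2.1.* The set $\mathcal F$ is bounded. (Then $\mathcal F$ is compact and $f$ is bounded below.)

*Assumption 2.2.* The gradient is $L$-Lipschitz on a neighborhood $\mathcal N$ of $\mathcal F$.

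*Assumption 2.3.* The function $f$ is bounded below, and for some $L>0$,
$$\|g(x)-g(x')\|\le L\omega(\|x-x'\|),\qquad x,x'\in\mathcal F.\tag{2.1}$$

On a closed ball, every continuous gradient satisfies an inequality of the form (2.1) for some $L$ and $\omega$. To see this, take the least concave majorant of its modulus of continuity, add $r$, and normalize.

### 2.1. The Two Methods

The directions of [11] are

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(z_k-ts_k)}{d_k^Tz_k}\,d_k-\frac{g_{k+1}^Td_k}{d_k^Tz_k}\,(z_k-ts_k),\qquad t\ge0.\tag{2.2}$$

For MDL, $z_k=y_k$. For MLTW,

$$z_k=y_k+\max\{\lambda_k,0\}s_k,\qquad \lambda_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}.\tag{2.3}$$

*Algorithm 2.4* (MDL and MLTW).

*Step 1.* Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

*Step 2.* Terminate if $g_k=0$.

*Step 3.* Take any step (1.2) satisfying (1.4)-(1.5).

*Step 4.* Form $d_{k+1}$ from (2.2), increase $k$ by one, and return to Step 2.

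An infinite sequence generated in this way is called a *run*. Formula (2.2) gives $g_k^Td_k=-\|g_k\|^2$. Put

$$h_k=\|s_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad m_k=-g_k^Tu_k=\frac{\|g_k\|^2}{\|d_k\|}>0,\qquad \Delta_k=u_k^Tz_k.$$

The multiples of $s_k$ in the two numerators of (2.2) cancel, so

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)u_k-(g_{k+1}^Tu_k)y_k}{\Delta_k}.\tag{2.4}$$

In particular, neither method depends on $t$, and the MDL direction is the three-term HS direction of [10]. The methods differ only in $\Delta_k$.

### 2.2. Growth of the Slopes

**Lemma 2.5.** *For both methods,*

$$\min\{\Delta_k,\|y_k\|\}\ge(1-\sigma)m_k,\qquad m_{k+1}\ge\frac{\|g_{k+1}\|\Delta_k}{\Delta_k+\|y_k\|}.\tag{2.5}$$

*Proof.* Both $\Delta_k$ and $\|y_k\|$ are at least $u_k^Ty_k$, which is at least $(1-\sigma)m_k$ by (1.5).

The numerator in (2.4) is unchanged if $y_k$ is replaced by its component $y'$ orthogonal to $u_k$. Its squared norm is therefore
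$$(g_{k+1}^Ty')^2+(g_{k+1}^Tu_k)^2\|y'\|^2\le\|g_{k+1}\|^2\|y'\|^2.$$
Hence $\|d_{k+1}\|\le\|g_{k+1}\|(1+\|y_k\|/\Delta_k)$, which is the second inequality. □

For $\varepsilon\in(0,1]$, call an interval of indices $[a,b]$ an *$\varepsilon$-stretch* if

$$\|g_k\|\ge\varepsilon,\qquad m_k\le\frac\varepsilon2,\qquad \|y_k\|\le\frac{(1-\sigma)\varepsilon}{4}\qquad(a\le k\le b).\tag{2.6}$$

Part (i) of the next lemma is a form of the contraction argument of [9] and [11, Lemma 3.3]. Part (ii) is the crossing argument familiar from trust-region theory [20, Chapter 4].

**Lemma 2.6.** (i) *On an $\varepsilon$-stretch $[a,b]$,*

$$m_{k+1}\ge\frac{\varepsilon\Delta_k}{2\|y_k\|}\ge2m_k\qquad(a\le k<b).\tag{2.7}$$

*Consequently, (2.6) cannot hold for all $k\ge a$.*

(ii) *Suppose that $y_k\to0$ and $m_k\to0$, but $g_k\not\to0$. Then, for some $\varepsilon\in(0,1]$, there are $\varepsilon$-stretches $[a,b]$ with $a$ arbitrarily large and $\|g_{b+1}-g_a\|\ge\varepsilon$.*

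*Proof.* (i) Since $m_{k+1}\le\|g_{k+1}\|/2$, (2.5) implies $\Delta_k\le\|y_k\|$. Now (2.7) follows from (2.5) and (2.6). The last assertion holds because the positive numbers $m_k\le\varepsilon/2$ cannot keep doubling.

(ii) Choose $\varepsilon$ so that $\|g_a\|\ge2\varepsilon$ for infinitely many $a$. For large such $a$, the last two inequalities of (2.6) hold for all $k\ge a$. By (i), there is a first index $b+1>a$ with $\|g_{b+1}\|<\varepsilon$. The interval $[a,b]$ has the required properties. □

## 3. Modified Dai-Liao Method

In this section $\psi(h)=\delta h^2$. We first bound the change of the gradient in terms of the slope $m_k$. The proof uses an inequality of Wells [21]. Because we need it locally, we include its short derivation, following [22, Proposition 3.2].

**Lemma 3.1.** *Let Assumptions 2.1-2.2 hold with $L\le4\delta$. Then $h_k\to0$ along any run, and for all large $k$,*

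$$\|y_k\|^2\le16\delta\,m_kh_k.\tag{3.1}$$

*Proof.* We may take $L=4\delta$. Summing (1.4) gives $h_k\to0$. Since $\mathcal F$ is compact, the closed ball with diameter $[x_k,x_{k+1}]$ lies in $\mathcal N$ for large $k$. This ball contains $w=(x_k+x_{k+1})/2-y_k/(2L)$, so

$$f_k+g_k^T(w-x_k)-\frac L2\|w-x_k\|^2\le f(w)\le f_{k+1}+g_{k+1}^T(w-x_{k+1})+\frac L2\|w-x_{k+1}\|^2.$$

Rearranging gives

$$f_k-f_{k+1}\le-\frac12(g_k+g_{k+1})^Ts_k+\frac L4h_k^2-\frac{\|y_k\|^2}{4L}.$$

The left side is at least $Lh_k^2/4$ by (1.4). The first term on the right is at most $m_kh_k$ by (1.5). Thus $\|y_k\|^2\le4Lm_kh_k$. □

**Theorem 3.2.** *Let Assumptions 2.1-2.2 hold with $L\le4\delta$. Then every run of MDL with $\psi(h)=\delta h^2$ satisfies*
$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Since $h_k\to0$, we have $y_k\to0$, and $m_k\to0$ by (2.5). Suppose that $g_k\not\to0$. Take a stretch from Lemma 2.6(ii), and let $\bar h=\sup_{k\ge a}h_k$. By (2.7), $m_k\le2^{k-b}$ on the stretch. For large $a$, Lemma 3.1 therefore gives

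$$\varepsilon\le\sum_{k=a}^b\|y_k\|\le4\sqrt{\delta\bar h}\sum_{k=a}^b2^{(k-b)/2}\le16\sqrt{\delta\bar h}.$$

The right side tends to zero as $a\to\infty$, a contradiction. □

## 4. Modified Li-Tang-Wei Method

The function values in (2.3) turn the decrease condition into a lower bound for $\Delta_k$ in terms of the step length. In [10], a bound of a similar kind is imposed by adding an artificial multiple of $s_k$ to $y_k$. For MLTW it holds automatically.

**Lemma 4.1.** *For MLTW, $\Delta_k\ge(1-\sigma)\max\{m_k,\chi(h_k)\}$.*

*Proof.* From (2.3),

$$\Delta_k=\max\left\{u_k^Ty_k,\ \frac{2(f_k-f_{k+1})}{h_k}+2g_{k+1}^Tu_k\right\}.\tag{4.1}$$

If $\chi(h_k)\le m_k$, use (2.5). Otherwise, (1.4)-(1.5) show that the second entry is at least $2\chi(h_k)-2\sigma m_k\ge2(1-\sigma)\chi(h_k)$. □

This estimate limits the number of steps of each size that a stretch can contain.

**Lemma 4.2.** *Let (1.6) hold, and fix $\varepsilon\in(0,1]$ and $L>0$. There is $h_*>0$ with the following property. If $[a,b]$ is an $\varepsilon$-stretch of MLTW on which $\|y_k\|\le L\omega(h_k)$ and $h_k\le\bar h\le h_*$, then*

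$$\sum_{k=a}^bh_k\le\bar h+4\int_0^{\bar h}\frac{\log\psi(r)}{\log\omega(r)}\,dr.\tag{4.2}$$

*Proof.* Choose $h_*\le1$ such that $\psi(h_*)<1$ and
$$\omega(h_*)^{1/2}\le\min\left\{\frac12,\frac{(1-\sigma)\varepsilon}{4L}\right\}.$$
For $0<r\le\bar h$, let $N(r)$ be the number of indices $k$ with $a\le k<b$ and $r\le h_k<2r$. At each of them, $\|y_k\|\le2L\omega(r)$ and $\chi(h_k)\ge\psi(r)$. By (2.7) and Lemma 4.1,

$$m_{k+1}\ge\frac{(1-\sigma)\varepsilon}{4L\omega(r)}\max\{m_k,\psi(r)\}\ge\omega(r)^{-1/2}\max\{m_k,\psi(r)\}.$$

At the other indices $m_k$ also increases. Hence, if $N(r)\ge1$,
$$1\ge m_b\ge\psi(r)\,\omega(r)^{-N(r)/2}.$$
In all cases, then, $N(r)\le2\log\psi(r)/\log\omega(r)$.

The index $k$ is counted by $N(r)$ exactly when $h_k/2<r\le h_k$. Thus $\sum_{k=a}^{b-1}h_k=2\int_0^{\bar h}N(r)\,dr$, and (4.2) follows. □

We can now prove the main convergence theorem.

**Theorem 4.3.** *Let Assumption 2.3 and condition (1.6) hold. Then every run of MLTW satisfies*
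$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* By (1.4), $\sum\psi(h_k)<\infty$, so $h_k\to0$. Hence $y_k\to0$ and $m_k\to0$. Suppose that $g_k\not\to0$, and take the stretches of Lemma 2.6(ii). Lemma 4.2, with $\bar h=\sup_{k\ge a}h_k$, gives $\|x_{b+1}-x_a\|\to0$ as $a\to\infty$. This contradicts
$$\varepsilon\le\|g_{b+1}-g_a\|\le L\omega(\|x_{b+1}-x_a\|).\qquad\square$$

**Corollary 4.4.** *Let $f$ be any continuously differentiable function, and suppose that*

$$\int_0^1|\log\psi(r)|\,dr<\infty,\tag{4.3}$$

*as is the case for $\psi(h)=\delta h^2$. Then every accumulation point of a run of MLTW is stationary. In particular, $\|g_k\|\to0$ under Assumption 2.1 alone.*

*Proof.* Condition (4.3) implies (1.6) for every modulus. Let $\bar x$ be an accumulation point with $g(\bar x)\ne0$. Then $f_k\to f(\bar x)$, so $h_k\to0$. Choose $\rho>0$ and $\varepsilon\in(0,1]$ such that $\|g\|\ge\varepsilon$ on the closed ball $U$ of radius $\rho$ about $\bar x$. Choose $L$ and $\omega$ for the concentric ball of radius $2\rho$.

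Take a large $a$ with $\|x_a-\bar x\|\le\rho/2$. As long as the subsequent iterates stay in $U$, both $\|y_k\|$ and $m_k$ are small enough for (2.6) to hold. By Lemma 2.6(i), the iterates leave $U$ at some first index $b+1$. Thus $\sum_{k=a}^bh_k\ge\rho/2$, which contradicts (4.2) for large $a$. □

Condition (4.3) allows every $\psi(h)=\delta h^p$ with $p\ge1$, and even $\psi(h)=h\exp(-h^{-\theta})$ with $0<\theta<1$. For $\theta=1$, condition (1.6) fails even for Lipschitz gradients. An intermediate case is a function equal to $h\exp(-1/(h|\log h|))$ near zero. It violates (4.3), but satisfies (1.6) for every Hölder modulus.

For Lipschitz gradients, Lemma 4.1 also gives a quantitative result.

**Theorem 4.5.** *Let Assumption 2.3 hold with $\omega(r)=r$, and let $\psi(h)=\delta h^2$. Put $K_1=1+L/((1-\sigma)\delta)$ and $K_2=L/(1-\sigma)$. Then every run of MLTW satisfies*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{K_1^2K_2^2}{\delta}\,(f_0-\inf f).\tag{4.4}$$

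*Hence the total number of indices with $\|g_k\|\ge\varepsilon$ is at most $\varepsilon^{-2}$ times the right side.*

*Proof.* Lemma 4.1 gives $1+\|y_k\|/\Delta_k\le K_1$. By (2.5) and $m_0=\|g_0\|$, we have $\|g_k\|\le K_1m_k\le K_1K_2h_k$ for all $k$. Square this inequality, sum over $k$, and use (1.4). □

It remains to discuss the existence of steps when $\psi(h)=\delta h^2$. For $f(x)=\kappa x^2/2$ on $\mathbf R$, conditions (1.4)-(1.5) read
$$\frac{(1-\sigma)|g_k|}{\kappa}\le h_k\le\frac{|g_k|}{\delta+\kappa/2}.$$
They are incompatible when $0<\kappa<2\delta(1-\sigma)/(1+\sigma)$. The following variant avoids this breakdown, and it admits every run of MLTW.

*Algorithm 4.6* (completed MLTW). Let $\psi(h)=\delta h^2$. At each iteration, either perform Steps 3-4 of MLTW, or perform a *fallback*: take a step satisfying (1.4) with $h_k\ge\sigma m_k/\delta$, and set $d_{k+1}=-g_{k+1}$.

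**Theorem 4.7.** *For every $f\in C^1$, one of the two alternatives in Algorithm 4.6 is available whenever $g_k\ne0$. Theorem 4.3, Corollary 4.4, and Theorem 4.5 hold for this algorithm, with $K_2=\max\{L/(1-\sigma),\delta/\sigma\}$.*

*Proof.* Let $\phi(h)=f(x_k+hu_k)$. Let $h$ be the first point of $(0,\sigma m_k/\delta]$ at which $\phi'=-\sigma m_k$, or the right endpoint if there is none. Then $\phi(0)-\phi(h)\ge\sigma m_kh\ge\delta h^2$. In the first case (1.5) holds, and in the second the step is a valid fallback.

A fallback at index $k$ gives $m_{k+1}=\|g_{k+1}\|$. It therefore cannot occur at an index $a\le k<b$ of a stretch, and Lemmas 2.6 and 4.2 remain valid. So does the bound $\|g_k\|\le K_1m_k$. Apart from these facts, the three proofs use (1.5) only through $m_k\le\|y_k\|/(1-\sigma)$, to show that $m_k$ is small when $h_k$ is small. At a fallback, use $m_k\le\delta h_k/\sigma$ instead. □

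## 5. Counterexamples

We now show that Theorems 3.2 and 4.3 and Corollary 4.4 are sharp for $n\ge3$. Following Powell [2] and Dai [3], we prescribe the iterates and gradients before the function. As Mascarenhas did in [23], we then obtain the function from an extension theorem. Part (i) below is due to Wells [21]; see also [22, Theorem 3.4]. Part (ii) is Glaeser's version [24] of Whitney's theorem.

**Lemma 5.1.** *Let $X\subset\mathbf R^n$, $\varphi:X\to\mathbf R$, and $G:X\to\mathbf R^n$.*

(i) *Suppose that, for all $x,x'\in X$,*
$$\Big|\varphi(x')-\varphi(x)-\tfrac12(G(x)+G(x'))^T(x'-x)\Big|+\frac{\|G(x')-G(x)\|^2}{4L}\le\frac L4\|x'-x\|^2.\tag{5.1}$$
*Then some $f\in C^1(\mathbf R^n)$ with $L$-Lipschitz gradient has $f=\varphi$ and $\nabla f=G$ on $X$.*

(ii) *Suppose that $X$ is bounded and that, for all $x,x'\in X$, with $r=\|x'-x\|$,*
$$\|G(x')-G(x)\|\le C\omega(r),\qquad|\varphi(x')-\varphi(x)-G(x)^T(x'-x)|\le Cr\omega(r).$$
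*Then some $f\in C^1(\mathbf R^n)$, whose gradient has modulus of continuity $C'\omega$ for a constant $C'$, has $f=\varphi$ and $\nabla f=G$ on $X$.*

One construction covers two cases.

* **Case I.** The method is MDL, $\psi(h)=\delta h^2$, and $\omega(r)=r$.
* **Case II.** The method is MLTW, and the integral in (1.6) diverges.

The iterates will sweep back and forth along the first coordinate axis of $\mathbf R^3$, with gradients almost parallel to the second axis. Successive sweeps are separated in the third coordinate. Fix $\tau\in(0,1/4]$. All congruences below are modulo 3.

### 5.1. Step Lengths

A *schedule* is a list $0<\ell_0\le\dots\le\ell_M$, where $M$ is a positive multiple of 3 and $\ell_{3i}=\ell_{3i+1}=\ell_{3i+2}$ for $3i<M$, such that the numbers

$$t_0=0,\qquad t_{k+1}-t_k=\begin{cases}\ell_k,&k\equiv0,1,\\-\tau\ell_k,&k\equiv2\end{cases}\tag{5.2}$$

satisfy $t_{M+1}=1$. All $t_k$ then lie in $[0,1]$, and

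$$\sum_{l=i}^{k-1}|t_{l+1}-t_l|\le\frac{1+\tau}{1-\tau}\,|t_k-t_i|\qquad(i<k).\tag{5.3}$$

This is clear for a single step. In a longer path, each backward step is adjacent to a forward step at least $1/\tau$ times as long, and no forward step is adjacent to two backward steps. The total backward length is thus at most $\tau$ times the total forward length, which gives (5.3).

Put $\chi_k=0$ in Case I and $\chi_k=4\chi(2\ell_k)$ in Case II. For $\gamma>0$, define

$$E_0=\max\{\gamma,\chi_0\},\qquad E_{k+1}=\max\{E_k\,\omega(\ell_k)^{-2},\chi_{k+1}\}.$$

The schedule is *admissible* if, for all sufficiently small $\gamma$,

$$E_k\le\ell_k^4\qquad(0\le k\le M).\tag{5.4}$$

**Lemma 5.2.** *In both cases there are admissible schedules with $\ell_M$ arbitrarily small.*

*Proof.* In Case I every schedule is admissible, and we take equal entries with $M$ large.

In Case II, consider the nondecreasing sequences
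$$H_i=-\log\chi(2^{1-i}),\qquad \Lambda_i=\log\frac{2}{\omega(2^{-i})}\ge\log2.$$
For large $i$ and $r\in[2^{1-i},2^{2-i}]$, we have $-\log\psi(r)\le H_i+i$ and $-\log\omega(r)\ge\Lambda_i/2$. Divergence of the integral therefore gives $\sum2^{-i}H_i/\Lambda_i=\infty$. In particular, $H_i\to\infty$. Since $\sum_{j\ge i}2^{-j}/\Lambda_j\le2^{1-i}/\Lambda_i$, writing $H_j$ as a sum of increments yields
$$\sum_i2^{-i}\,\frac{H_i-H_{i-1}}{\Lambda_i}=\infty.$$
As $\sum i2^{-i}<\infty$, it follows that $\sum2^{-i}n_i=\infty$, where
$$n_i=\max\left\{0,\left\lfloor\frac{H_i-H_{i-1}-8i}{6\Lambda_i}\right\rfloor\right\}.$$

Take any large $I$ with $H_I\ge0$, and then $I'$ with $\sum_{I<i\le I'}2^{-i}n_i\ge2$. List $3n_i$ copies of $2^{-i}$ for $i=I',I'-1,\dots,I+1$, and call these the entries of level $i$. Form (5.2), and cut the list at the first $M\equiv0$ with $t_{M+1}\ge1$. Dividing all entries by $t_{M+1}\in[1,2]$ gives a schedule with $\ell_M\le2^{-I}$.

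An entry $\ell_k$ of level $i$ now lies in $[2^{-i-1},2^{-i}]$. Hence $\chi_k\le4e^{-H_i}$ and $\omega(\ell_k)^{-2}\le e^{2\Lambda_i}$. Let $\gamma\le e^{-H_{I'}}$. We claim that $E_k\le4e^{-H_i}$ at the first entry of each nonempty level $i$. This is true for $k=0$. If it is true for level $i$, then throughout that level and at the next entry,
$$E_k\le4e^{-H_i+6n_i\Lambda_i}\le4e^{-H_{i-1}-8i},$$
unless $E_k=\chi_k$ at that next entry. Either way, the claim holds for the next nonempty level, because $H$ is nondecreasing. On level $i$ we obtain $E_k\le4e^{-8i}\le2^{-4i-4}\le\ell_k^4$. □

### 5.2. Sweeps

Take an admissible schedule with $\omega(\ell_M)\le\tau^2/2$, and a $\gamma$ for which (5.4) holds. Let $B(t)=\tau^2t(1-t)$ and $b_0=b_{M+1}=0$, and put

$$b_{k+1}=B(t_{k+1})+\tau^2p_k\,\omega(\ell_k)\qquad(0\le k<M),$$

where $p_k=7,5,3$ for $k\equiv0,1,2$, respectively. Then $0<b_k\le1$ for $1\le k\le M$. Since $|B(t_{k+1})-B(t_k)|\le\tau^2\omega(\ell_k)$, we have, for $k<M$,

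$$\frac{b_{k+1}-b_k}{\tau^2\omega(\ell_k)}\in\begin{cases}[3,\infty),&k\equiv0,\\ [-3,-1],&k\equiv1,2.\end{cases}\tag{5.5}$$

Let $e_1,e_2,e_3$ be the coordinate vectors. A *sweep* starts with $g_0=-\gamma e_1$, $d_0=-g_0$, and $q_0=0$. Given $d_k$ parallel to $v_k=(1,-q_k,0)$, we prescribe

$$s_k=(t_{k+1}-t_k)v_k,\qquad f_{k+1}=f_k-\psi(h_k),\qquad g_{k+1}=b_{k+1}(q_k,1,0),\tag{5.6}$$

and compute $d_{k+1}$ from (2.4). For $k=M$ we use only the first two formulas, and $g_{M+1}$ will be chosen later, orthogonal to $v_M$. Put $\mu_k=-g_k^Tv_k$. The steplength $\alpha_k$ is positive exactly when $\mu_k$ has the sign of $t_{k+1}-t_k$.

**Lemma 5.3.** *The sweep is well defined, with $\alpha_k>0$ and $|q_k|\le\ell_k^2$ for $0\le k\le M$. Moreover, $q_M>0$.*

*Proof.* We prove by induction that $\mu_k$ has the required sign, that $|\mu_k|\le E_k$, and that $|q_k|\le\sum_{i<k}\sqrt{E_i}$. Since $E_{i+1}\ge4E_i$, the last bound implies $|q_k|\le\sqrt{E_k}\le\ell_k^2$. For $k=0$ we have $\mu_0=\gamma$, and the assertions hold.

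Assume them for some $k<M$. Because $g_{k+1}^Tu_k=0$, we have $\Delta_k=m_k$ in Case I, and $\Delta_k=\max\{m_k,2\chi(h_k)\}$ in Case II by (4.1). Put $R_k=\Delta_k/m_k\ge1$. Using $m_k=|\mu_k|/\|v_k\|$ and $\|v_k\|\le2$, we get

$$R_k|\mu_k|\le\max\{|\mu_k|,\chi_k\}\le E_k,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{R_k\mu_k}\,v_k.\tag{5.7}$$

Also $g_k=b_k(q_k,1,0)-\mu_ke_1$, so
$$g_{k+1}^Ty_k=b_{k+1}\big[(b_{k+1}-b_k)(1+q_k^2)+q_k\mu_k\big].$$
The first component of $d_{k+1}$ is therefore $b_{k+1}(1+q_k^2)P_k/(R_k\mu_k)$, where
$$P_k=b_{k+1}-b_k-\frac{(R_k-1)\mu_kq_k}{1+q_k^2}.$$
The last term has absolute value at most $E_k/2\le\tau^2\omega(\ell_k)/2$. By (5.5),

$$\frac12\le\frac{P_k}{b_{k+1}-b_k}\le\frac32.\tag{5.8}$$

Thus $q_{k+1}$ is defined. From $(q_k,1,0)^Td_{k+1}=-b_{k+1}(1+q_k^2)$ we find

$$q_{k+1}-q_k=\frac{R_k\mu_k}{P_k},\qquad\mu_{k+1}=b_{k+1}(q_{k+1}-q_k).\tag{5.9}$$

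The sign of $\mu_k$ is kept for $k\equiv0$ and reversed for $k\equiv1,2$, as (5.2) requires. Furthermore,
$$|\mu_{k+1}|\le|q_{k+1}-q_k|\le\frac{2E_k}{\tau^2\omega(\ell_k)}\le\frac{E_k}{\omega(\ell_k)^2}\le\min\{E_{k+1},\sqrt{E_k}\}.$$
This completes the induction.

The increments $q_{k+1}-q_k$ have signs $+,-,+$ for $k\equiv0,1,2$. For $k\equiv2$ we have $b_k\ge5\tau^2\omega(\ell_k)>|P_k|$, so (5.9) gives $q_{k+1}-q_k>|q_k-q_{k-1}|$. Hence $q_M>0$. □

Next we turn the iteration around. Write $q,b,\mu,R$ for the values at index $M$, all of which are positive. The number $R=\Delta_M/m_M$ does not depend on the choice of $g_{M+1}\perp v_M$. For $0<c<b$, put

$$g_{M+1}=(cq,c,\eta),\qquad\eta=\sqrt{c(b-c)(1+q^2)+cq(R-1)\mu}.$$

Then $g_{M+1}^Tv_M=0$ and $g_{M+1}^Ty_M=cqR\mu$. The formula for the direction in (5.7) gives $d_{M+1}=-(0,c(1+q^2),\eta)$. For $\zeta>0$, take the *connecting step*

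$$s_{M+1}=-\zeta\left(0,\frac{c(1+q^2)}{\eta},1\right),\qquad f_{M+2}=f_{M+1}-\psi(h_{M+1}),\qquad g_{M+2}=cq\,e_1.$$

Since $g_{M+2}$ is orthogonal to both $d_{M+1}$ and $y_{M+1}$, (2.4) yields $d_{M+2}=-g_{M+2}$. Up to the reflection $t\mapsto1-t$ of the first coordinate, which preserves $B$, this is the start of a new sweep with $\gamma=cq$. As $c\to0$, the quantities $cq$, $\|g_{M+1}\|$, and $c/\eta$ all tend to zero.

We now join infinitely many sweeps, starting from $x_0=0$ and $f_0=0$.

* Choose $0<\zeta_1\le1/4$ and $0<\zeta_{j+1}\le\zeta_j/2$. In Case II, also require $\chi(2\zeta_j)\le\zeta_j$. This is possible, since otherwise $\psi(h)\ge h^2/2$ near zero and (1.6) would hold.
* For sweep $j$, choose an admissible schedule with $\omega(\ell_M)\le\tau^2\zeta_j^2$.
* After sweep $j$, use $\zeta=\zeta_j$. Take $c$ so small that $\|g_{M+1}\|\le\ell_M^2$, that $c(1+q^2)/\eta\le\tau\zeta_j$, and that (5.4) holds for the next schedule with $\gamma=cq$.

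Number all the resulting points consecutively. Every step has $\alpha_k>0$, satisfies (1.4) with equality, and has $g_{k+1}^Td_k=0$. Thus (1.5) holds for every $\sigma$. Each sweep has a point with first coordinate in $[1/4,3/4]$, so

$$\limsup_{k\to\infty}\|g_k\|\ge\frac{3\tau^2}{16}.\tag{5.10}$$

### 5.3. The Objective Function

In the next lemma and its proof, $C$ denotes absolute constants.

**Lemma 5.4.** *The points $x_k$ are distinct, and the sequences $x_k,f_k,g_k$ are bounded. For $i<k$ and $r=\|x_k-x_i\|$,*

$$\|g_k-g_i\|\le C\tau\,\omega(r),\qquad|g_i^T(x_k-x_i)|+|g_k^T(x_k-x_i)|\le C\tau r^2,\tag{5.11}$$

$$0\le f_i-f_k\le\begin{cases}\delta(1+C\tau)r^2&\text{in Case I},\\ Cr^2&\text{in Case II}.\end{cases}\tag{5.12}$$

*Proof.* Write $x_l=\hat x_l+Y_le_2$ with $\hat x_l\perp e_2$. Put $\hat h_l=\|\hat x_{l+1}-\hat x_l\|$ and $D=\|\hat x_k-\hat x_i\|\le\min\{r,2\}$. We first show that

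$$\sum_{l=i}^{k-1}\hat h_l^2\le(1+C\tau)D^2.\tag{5.13}$$

Within one sweep this follows from (5.3). Suppose that $x_i$ belongs to sweep $j$ and $x_k$ to sweep $j'>j$. Then $D\ge\zeta_j+\dots+\zeta_{j'-1}$, so the connecting steps contribute at most $D^2$. Each sweep has projected length at most 2 by (5.3). The other steps therefore contribute at most $2\tau^2\sum_{j''\ge j}\zeta_{j''}^2\le\tau D^2$. This proves (5.13), and it shows that $D>0$.

A step with schedule entry $\ell$ has $\hat h_l\ge\tau\ell$ and $\ell\le\tau^2$. Lemma 5.3 gives $|Y_{l+1}-Y_l|\le\ell^2\hat h_l\le\tau\hat h_l^2$. The connecting steps also satisfy $|Y_{l+1}-Y_l|\le\tau\hat h_l^2$, by the choice of $c$. Hence

$$|Y_k-Y_i|\le C\tau D^2,\qquad h_l^2\le(1+\tau^2)\hat h_l^2.\tag{5.14}$$

Together with (5.13), this proves (5.12) in Case I. In Case II, we have $\psi(h_l)\le2\hat h_l\chi(2\ell)\le\hat h_l\ell^4\le\hat h_l^2$ within a sweep, by (5.4). On a connecting step, $\psi(h_l)\le2\zeta_j\chi(2\zeta_j)\le2\hat h_l^2$. So (5.12) again follows from (5.13).

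Attach to each point $x_l$ its number $b_l$ and the schedule entry $\hat\ell_l$ of the step arriving at it. For the first point of a sweep, let $\hat\ell_l$ be the first entry of that sweep's schedule. By construction,

$$\|g_l-b_le_2\|\le\hat\ell_l^2,\qquad|b_l-B(e_1^Tx_l)|\le7\tau^2\omega(\hat\ell_l).$$

We have $\hat\ell_i,\hat\ell_k\le2D/\tau$. Indeed, within one sweep $\hat\ell_i\le\hat\ell_k\le\hat h_{k-1}/\tau$, and (5.3) applies. For different sweeps, both numbers are at most $\zeta_j\le D$. Thus, for $l\in\{i,k\}$,

$$\|g_l-b_le_2\|\le2\tau D,\qquad|b_l-B(e_1^Tx_l)|\le14\tau\,\omega(D).$$

Since $B$ is $\tau^2$-Lipschitz on $[0,1]$ and $D\le2\omega(D)$, the first inequality of (5.11) follows. The second follows from (5.14) and
$$|g_l^T(x_k-x_i)|\le|Y_k-Y_i|+2\tau Dr.$$
Finally, (5.14) with $i=0$ shows that $x_k$ is bounded, and (5.11)-(5.12) then bound $g_k$ and $f_k$. □

**Theorem 5.5.** *Let $n\ge3$ and $\sigma\in(0,1)$. In each of the following situations there are a function $f\in C^1(\mathbf R^n)$ with bounded level sets and a run with $\limsup\|g_k\|>0$.*

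(i) *The method is MDL, $\psi(h)=\delta h^2$, and $g$ is required to be $L$-Lipschitz on $\mathbf R^n$, for any given $L>4\delta$.*

(ii) *The method is MLTW, the pair $(\psi,\omega)$ violates (1.6), and $f$ is required to satisfy Assumption 2.3.*

(iii) *The method is MLTW, and $\psi$ violates (4.3).*

*Proof.* Embed $\mathbf R^3$ in $\mathbf R^n$, and prescribe $\varphi(x_k)=f_k$ and $G(x_k)=g_k$. For any $C^1$ function interpolating these data, the sequence is a run satisfying (5.10).

(i) By Lemma 5.4, the left side of (5.1) at two iterates is at most
$$\left(\delta(1+C\tau)+C\tau+\frac{C^2\tau^2}{4L}\right)r^2.$$
Since $\delta<L/4$, we can fix $\tau$ so small that (5.1) holds.

For $\|x\|\ge\rho$, also prescribe $\varphi(x)=L\|x\|^2/4$ and $G(x)=Lx/2$. At two such points, the left side of (5.1) equals $L\|x-x'\|^2/16$. At one such point $x$ and one iterate, it equals $L\|x\|^2/16+O(\|x\|)$, while the right side equals $L\|x\|^2/4+O(\|x\|)$, uniformly over the iterates. For large $\rho$, Lemma 5.1(i) therefore gives the required function.

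(ii) Take $\tau=1/4$. On bounded intervals $r$ is at most a constant times $\omega(r)$, so Lemma 5.4 verifies the hypotheses of Lemma 5.1(ii). The extension grows at most quadratically in absolute value, because $\omega$ is concave. Add $\max\{0,\|x\|^2-\rho^2\}^2$ to it, with $\rho>\sup\|x_k\|$. This preserves the data and makes all level sets bounded. The added gradient is Lipschitz on bounded sets, so Assumption 2.3 holds.

(iii) Choose $1=r_1>r_2>\cdots\to0$ with $\int_{r_{i+1}}^{r_i}(-\log\psi(r))\,dr\ge i$, and put
$$\omega(r)=\sum_{i\ge1}2^{-i}\min\{1,r/r_{i+1}\}.$$
This is a modulus, and $-\log\omega\le i$ on $[r_{i+1},r_i]$. For large $i$, each of these intervals contributes at least 1 to the integral in (1.6). Now apply (ii). □

The runs in Theorem 5.5 are bounded, so each has a nonstationary accumulation point. Thus, for $n\ge3$, the lower limit in [11, Theorem 3.4] can be replaced by a limit exactly when $L\le4\delta$. In [11, Theorem 4.5] it can always be replaced by a limit, and the Lipschitz assumption can be removed. No claim of sharpness is made for $n\le2$.
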